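\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\xo}{\mathbf{x}^*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|_2}
\DeclareMathOperator{\Ph}{Ph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator*{\argmin}{argmin}

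\begin{document}
\title{Phase Retrieval using Alternating Minimization: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Phase retrieval asks for a complex vector when only the magnitudes of its linear measurements are known. Netrapalli, Jain and Sanghavi proved that, for Gaussian measurements, alternating minimization solves this problem at a geometric rate if it is started from a spectral estimate and given fresh samples in each iteration. We give a short, self-contained proof of their theorem, for the same algorithm and with slightly fewer measurements.

The proof has two lemmas. One bounds the error caused by a wrong phase, and comes from the fact that a chord is shorter than the corresponding tangent. The other is a Chernoff bound, which serves both the initialization and the iterations. One further paragraph removes the need for fresh samples and recovers the local contraction theorem of Waldspurger.
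\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the recovery of a unit vector $\xo\in\CC^n$, up to a global phase, from the numbers
\begin{equation}\label{eq:meas}
y_i=|\ip{\av_i}{\xo}|,\qquad i=1,\dots,m,
\end{equation}
where the $\av_i\in\CC^n$ are known, independent, standard complex Gaussian vectors. This is the basic random model of \emph{phase retrieval}. The classical method for it, due to Gerchberg and Saxton \cite{GS} and Fienup \cite{Fienup}, borrows the missing phases from the current estimate, solves a least squares problem, and repeats.

Netrapalli, Jain and Sanghavi \cite{NJS} analyzed a version of this method that has a spectral initialization and uses a new block of measurements in each iteration. Their main theorem states that it reaches accuracy $\epsilon$, with probability greater than $1-1/n$, whenever
\begin{equation}\label{eq:njs}
m>C\,n\log n\left(\log^2 n+\log\tfrac1\epsilon\,\log\log\tfrac1\epsilon\right)
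\end{equation}
for a suitable absolute constant $C$.

\medskip\noindent{\bf Our contribution}:
\begin{itemize}
\item We prove this theorem, together with the initialization and contraction theorems behind it, from two elementary lemmas. The only result we quote is the volume bound on the size of a net of the sphere.
\item The proof needs only $O(n\log n+\log\log\frac1\epsilon)$ measurements in each of the $O(\log\frac1\epsilon)$ blocks, which is less than \eqref{eq:njs} provides.
\item The same two lemmas prove convergence \emph{without} resampling, a result first obtained for a basin of constant radius by Waldspurger \cite{Wald}.
\end{itemize}

\noindent{\bf Difference from earlier proofs}:
The proof in \cite{NJS} estimates the new iterate one direction at a time, which calls for a delicate Gaussian integral and several separate tail bounds. The simplest proof of contraction that we know of is Waldspurger's. We take two ideas from it: one should bound the norm of the whole error in the least squares data, and to first order this error sees only the imaginary part of the perturbation. Her proof then separates the measurements at a threshold and establishes a uniform probabilistic estimate for each of the two resulting terms. We bound the error of every measurement by a single \emph{envelope} (Lemma~\ref{lem:key}), so there is no exceptional set of measurements to control. The mean square of the envelope is found by dominated convergence. Apart from the usual bound on the Gram matrix, an iteration is then controlled by one average of i.i.d.\ scalars.

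Section~\ref{sec:related} discusses earlier work, and Sections~\ref{sec:notation} and~\ref{sec:algo} fix the notation and the algorithm. Section~\ref{sec:main} and Appendix~\ref{app:main} contain the whole proof of the main theorem. Section~\ref{sec:reuse} is an extension that this proof does not use.

\subsection{Related Work}\label{sec:related}
{\bf Alternating Minimization}:
Waldspurger \cite[Theorem 3.1]{Wald} showed that $O(n)$ measurements make the iteration contract simultaneously at all points near $\xo$. Her pointwise inequality \cite[Lemma 3.2]{Wald},
\[
|\Ph(z_0+z)-\Ph(z_0)|\le 2\cdot\mathbf 1_{\{|z|\ge|z_0|/6\}}+\tfrac65\,|\im(z/z_0)|,
\]
where $\Ph(z)=z/|z|$, is the direct ancestor of Lemma~\ref{lem:key}. Qu, Zhang, Eldar and Wright \cite{QZEW} use a version with an adjustable threshold. Zhang \cite{Zhang} treats random initialization with batches of samples, and invokes Waldspurger's theorem near the solution. For real measurements, Chandrasekher, Pananjady and Thrampoulidis \cite{CPT} obtain sharp rates for the resampled iteration by Gaussian comparison.

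\medskip\noindent{\bf Other Non-Convex Methods}:
Splitting the measurements at a threshold also underlies the analyses of the complex Kaczmarz method in \cite{ZY,HW}. Bounding a discontinuous function by a Lipschitz one before passing to a net, as we do in Section~\ref{sec:reuse}, is a familiar device; see for example Chen and Cand\`es \cite{CC}.

\medskip\noindent{\bf Spectral Initialization}:
Cand\`es, Li and Soltanolkotabi \cite{CLS} showed that $O(n\log n)$ measurements suffice for the initialization of \cite{NJS}, using truncation, Bernstein's inequality and a net. We follow that recipe and claim no new idea for this step. We only arrange it to use the same concentration lemma as the iterations.

\section{Notation}\label{sec:notation}
Vectors and matrices are set in bold, $^H$ is the Hermitian transpose, and $\ip{\av}{\x}=\av^H\x$. Throughout, $n\ge2$, $0<\epsilon<1$ and $\norm{\xo}=1$. Logarithms are natural, and $c,C,C_1,\dots$ are positive absolute constants. We set $\Ph(z)=z/|z|$, applied entrywise to vectors; each occurrence of $\Ph(0)$ may be any number of modulus one. For $\x\ne0$ let
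\[
\dist(\x,\xo)=\sqrt{1-|\ip{\x}{\xo}|^2/\norm{\x}^2}.
\]
This is the distance from $\xo$ to the line $\CC\x$, so $\dist(\x,\xo)\le\norm{\x-\xo}$.

A \emph{standard} complex Gaussian $g$ has independent $\mathcal N(0,\frac12)$ real and imaginary parts. Thus $\PP[|g|^2>t]=e^{-t}$ and $\E|g|^{2k}=k!$. A standard vector has independent standard coordinates in every orthonormal basis. (The vectors in \cite{NJS} are larger by a factor $\sqrt2$, which changes no iterate.)

We quote one fact \cite[Lemma 5.2]{Ver}: for $r>0$, the unit sphere of $\CC^n$ has an \emph{$r$-net}, meaning a subset within distance $r$ of every point of the sphere, with at most $(1+2/r)^{2n}$ elements.

\section{Algorithm}\label{sec:algo}
Algorithm~\ref{alg} is Algorithm~2 of \cite{NJS}. The measurement vectors are the columns of $\A$, and the least squares problem is over $\CC^n$, as in the analysis there. We have fixed the unspecified constant in $t_0$ to be $4$; any larger constant works as well.

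\begin{algorithm}[h]
\caption{AltMinPhase with Resampling \cite{NJS}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\A,\y,\epsilon$
\STATE $t_0\leftarrow\lceil4\log\frac1\epsilon\rceil$ and $N\leftarrow\lfloor m/(t_0+1)\rfloor$
\STATE Form disjoint blocks $(\y^0,\A^0),\dots,(\y^{t_0},\A^{t_0})$ of $N$ measurements each
\STATE $\x^0\leftarrow$ a unit top eigenvector of $\mathbf S=\frac1N\sum_i y_i^2\av_i\av_i^H$, summed over block $0$
\FOR{$t=0,\dots,t_0-1$}
\STATE $\mathbf C^{t+1}\leftarrow\mathrm{Diag}\big(\Ph((\A^{t+1})^H\x^t)\big)$
\STATE $\x^{t+1}\leftarrow\argmin_{\x\in\CC^n}\norm{(\A^{t+1})^H\x-\mathbf C^{t+1}\y^{t+1}}$
\ENDFOR
\ENSURE $\x^{t_0}$
\end{algorithmic}
\end{algorithm}

\section{Main Results: Analysis}\label{sec:main}
As in \cite{NJS}, the argument has two parts: the initial vector is close to $\xo$, and each iteration shrinks the error. Table~\ref{tab} lists what the available proofs require.

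\begin{table}[h]
\centering\small
\begin{tabular}{|l|p{5.1cm}|p{5.1cm}|c|}
\hline
 & Lemmas proved & Results quoted & Contraction\\ \hline
\cite{NJS} & Seven, including three tail bounds, a Gaussian integral and a covering argument & Matrix and scalar Bernstein inequalities, Gaussian singular values, size of a net & $3/4$\\ \hline
\cite{Wald} & A pointwise inequality and two uniform probabilistic estimates & Gaussian singular values and the initialization theorem of \cite{CC} & $>24/25$\\ \hline
Here & A pointwise envelope and a Chernoff bound & Size of a net & $0.74$\\ \hline
\end{tabular}
\caption{Main ingredients of three proofs. The result of \cite{Wald} needs no resampling and uses a truncated initialization; Section~\ref{sec:reuse} proves its contraction theorem from our two lemmas.}\label{tab}
\end{table}

We begin with the initialization, whose proof is in Appendix~\ref{app:init}.

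\begin{theorem}\label{thm:init}
There is a constant $C_1$ with the following property. If $0<\delta\le1$ and $N\ge C_1\delta^{-4}n\log n$, then $\dist(\x^0,\xo)<\delta$ with probability at least $1-3/N^2$.
\end{theorem}

The next theorem controls the angle and the $\ell_2$ error of an iterate at once.

\begin{theorem}\label{thm:step}
There are constants $c<1$ and $C_2$ with the following property. Let $N\ge C_2n$. Condition on blocks $0,\dots,t$, suppose that $\dist(\x^t,\xo)<c$, and fix the phase of $\xo$ so that $\ip{\x^t}{\xo}\ge0$. Then, with probability at least $1-e^{-N/C_2}$,
\[
\dist(\x^{t+1},\xo)\le\norm{\x^{t+1}-\xo}\le0.74\,\dist(\x^t,\xo).
\]
\end{theorem}

\noindent\textbf{Remark}: These results imply Theorems~4.1 and~4.2 of \cite{NJS}. In the first, $\delta^2$ plays the role of their accuracy parameter. In the second, the failure probability is below any given $\eta\le\frac12$ once $N\ge2C_2n\log\frac1\eta$.

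\begin{proof}
Write $\A,\y,\mathbf C,\x^+$ for the objects with superscript $t+1$. Take the constant $\tau_0\le\frac1{10}$ and the function $\rho$ from Lemma~\ref{lem:key} below, and let $c=\tau_0/2$ and $d=\dist(\x^t,\xo)$. Multiplying $\x^t$ by a positive number does not change $\x^+$, so we may assume that
\[
\x^t=\xo+\tau\w,\qquad \w\perp\xo,\quad\norm{\w}=1,\qquad \tau=\frac{d}{\sqrt{1-d^2}}\le1.002\,d\le\tau_0 .
\]
Put $z_i=\ip{\av_i}{\xo}$ and $g_i=\overline{\Ph(z_i)}\,\ip{\av_i}{\w}$. Then $y_i=|z_i|$, which is almost surely positive, and $\ip{\av_i}{\x^t}=\Ph(z_i)(y_i+\tau g_i)$. By Lemma~\ref{lem:key}(a), the entries of $\rv=\mathbf C\y-\A^H\xo$ satisfy
\[
|r_i|=y_i\,|\Ph(y_i+\tau g_i)-1|\le\tau\rho(y_i,g_i).
\]
By the definition of least squares, $\A^H(\x^+-\xo)$ is the orthogonal projection of $\rv$ onto the range of $\A^H$. Hence
\[
\frac1{\sqrt N}\norm{\A^H(\x^+-\xo)}\le\tau R(\w),\qquad\text{where}\quad R(\w)=\Big(\frac1N\sum_{i=1}^N\rho(y_i,g_i)^2\Big)^{1/2}.
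\]
It therefore suffices to have
\begin{equation}\label{eq:events}
\norm{\tfrac1N\A\A^H-\I}\le0.01\qquad\text{and}\qquad R(\w)\le0.73,
\end{equation}
for then $\norm{\x^+-\xo}\le0.73\cdot1.002\,d/\sqrt{0.99}\le0.74\,d$.

Both bounds come from the Chernoff bound, Lemma~\ref{lem:conc}, with $\delta=0.01$. By part (b) with $\omega=W=1$, the first fails with probability at most $2\cdot81^ne^{-c_1N}$. For the second, $\ip{\av_i}{\w}$ is independent of $z_i$ and has a rotation invariant law, so $z_i$ and $g_i$ are independent standard Gaussians. By Lemma~\ref{lem:key}(b), the i.i.d.\ variables $\rho(y_i,g_i)^2$ are at most $16|g_i|^2$ and have mean at most $0.51$. Lemma~\ref{lem:conc}(a) with $\omega=W=16$ gives
\begin{equation}\label{eq:R}
\PP\big[R(\w)^2>0.52\big]\le2e^{-c_2N}.
\end{equation}
Since $0.52<0.73^2$, \eqref{eq:events} fails with probability at most $2\cdot81^ne^{-c_1N}+2e^{-c_2N}$. For $C_2$ large and $N\ge C_2n$, this is at most $e^{-N/C_2}$.
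\end{proof}

\noindent{\bf Intuition and key lemma}:
When a positive number $s$ is moved to $s+\tau g$, its phase responds, to first order, only to $\im g$. The imaginary part carries half the variance of $g$, so the error should shrink by a factor of about $1/\sqrt2<3/4$ or better. The first order approximation fails when $s$ is small. However, the inequality
\begin{equation}\label{eq:chord}
|\Ph(u)-1|\cdot\re u\le|\im u|
\end{equation}
holds for \emph{every} $u\in\CC$, and it leads to a bound that is valid for all measurements.

\begin{lemma}\label{lem:key}
Given $\tau_0>0$, define for $s>0$ and $g\in\CC$ the envelope
\[
\rho(s,g)=|\im g|+3|g|\min\{1,\tau_0|g|/s\}.
\]
\begin{enumerate}
\item[(a)] For all $0\le\tau\le\tau_0$, we have $s\,|\Ph(s+\tau g)-1|\le\tau\rho(s,g)$.
\item[(b)] We have $\rho(s,g)\le4|g|$. Moreover, there is an absolute constant $\tau_0\in(0,\frac1{10}]$ for which $\E\,\rho(|z|,g)^2\le0.51$ when $z$ and $g$ are independent standard Gaussians.
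\end{enumerate}
\end{lemma}

Appendix~\ref{app:key} proves \eqref{eq:chord} and the lemma. We can now deduce the main theorem of \cite{NJS}.

\begin{theorem}\label{thm:main}
Let the $\av_i$ in \eqref{eq:meas} be independent standard complex Gaussian vectors. There is a constant $C$ such that, under \eqref{eq:njs}, the output of Algorithm~\ref{alg} satisfies
\[
\min_{\varphi\in\mathbb R}\norm{\x^{t_0}-e^{\mathrm i\varphi}\xo}<\epsilon
\]
with probability greater than $1-1/n$. In fact, it suffices that $N\ge C_3(n\log n+\log t_0)$ for a constant $C_3$.
\end{theorem}

\begin{proof}
Assume the condition on $N$, with $C_3$ large. Apply Theorem~\ref{thm:init} with $\delta=c$, and then Theorem~\ref{thm:step} for $t=0,\dots,t_0-1$. Each successful step preserves the hypothesis $\dist(\x^t,\xo)<c$. The probability that some step fails is thus at most $3/N^2+t_0e^{-N/C_2}<1/n$. If none fails, the final error is less than $0.74^{t_0}\le\epsilon$, because $0.74^4<1/e$.

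It remains to derive the condition on $N$ from \eqref{eq:njs}. With $L=\log\frac1\epsilon$, we have
\[
(t_0+1)(n\log n+\log t_0)\le n\log n\,(4L+2)\big(1+\log(4L+2)\big)\le C'n\log n\,(\log^22+L\log L).
\]
The last step holds for all $L>0$, since $\log^22+L\log L\ge\log^22-1/e>0$ and both functions of $L$ grow like $L\log L$. So $C=2C_3C'$ is enough, the factor $2$ allowing for the rounding in $N$.
\end{proof}

\section{Phase Retrieval without Resampling}\label{sec:reuse}
The brevity of the proof is not just a benefit of fresh samples. Their independence from the iterate was used only to bound $R(\w)$ for a fixed $\w$. Although $\Ph$ is discontinuous, the envelope $\rho$ is Lipschitz in $g$ and does not depend on $\tau$. A single net therefore handles all directions and all scales. This gives the contraction theorem of Waldspurger \cite[Theorem 3.1]{Wald}, in the following form.

\begin{theorem}\label{thm:uniform}
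Let $c$ be as in Theorem~\ref{thm:step}. There is a constant $C_4$ such that, if $m\ge C_4n$, the following holds with probability at least $1-e^{-m/C_4}$. For every $\x$ with $\dist(\x,\xo)<c$, the update $\x^+$ computed from $\x$ and all $m$ measurements satisfies
\[
\min_{\varphi\in\mathbb R}\norm{\x^+-e^{\mathrm i\varphi}\xo}\le0.74\,\dist(\x,\xo).
\]
\end{theorem}

The proof is in Appendix~\ref{app:reuse}. Intersecting this event with that of Theorem~\ref{thm:init}, for $N=m$ and $\delta=c$, yields a guarantee for Algorithm~1 of \cite{NJS}.

\begin{corollary}
Suppose that the initialization and all iterations use the same $m\ge C_5n\log n$ measurements, with $C_5$ a large constant. With probability at least $1-4/m^2$, we have $\min_\varphi\norm{\x^t-e^{\mathrm i\varphi}\xo}\le0.74^t$ for every $t\ge1$.
\end{corollary}

\appendix
\section{Proofs for Section \ref{sec:main}}\label{app:main}
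All our concentration estimates come from the following form of Bernstein's inequality. We include the standard proof.

\begin{lemma}\label{lem:conc}
Let $0<\delta\le1\le W$, and let $\omega$ be a random variable with $0\le\omega\le W$ and $\E\omega^2\le16^2$. It may depend on the Gaussians below.
\begin{enumerate}
\item[(a)] If $g$ is a standard Gaussian, $0\le X\le\omega|g|^2$, and $X_1,\dots,X_N$ are independent copies of $X$, then
\[
\PP\Big[\,\Big|\frac1N\sum_iX_i-\E X\Big|\ge\delta\Big]\le2\exp\Big(-\frac{N\delta^2}{512\,W}\Big).
\]
\item[(b)] If $\av\in\CC^n$ is a standard Gaussian vector and $(\omega_i,\av_i)$, $i\le N$, are independent copies of $(\omega,\av)$, then $\Del=\frac1N\sum_i\omega_i\av_i\av_i^H-\E[\omega\av\av^H]$ satisfies
\[
\PP\big[\norm{\Del}\ge\delta\big]\le2\cdot81^n\exp\Big(-\frac{N\delta^2}{2048\,W}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Cauchy--Schwarz, for $k\ge1$,
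\[
\E X^k\le W^{k-1}\E[\omega|g|^{2k}]\le16\,W^{k-1}\sqrt{(2k)!}\le16\,W^{k-1}2^kk!.
\]
So for $|\lambda|\le1/(4W)$,
\[
\E e^{\lambda X}\le1+\lambda\E X+\frac{16}W\sum_{k\ge2}(2|\lambda|W)^k\le\exp\big(\lambda\E X+128\,W\lambda^2\big).
\]
Apply Markov's inequality to $\exp\big(\lambda\sum_i(X_i-\E X)\big)$ with $\lambda=\pm\delta/(256W)$.

(b) Take a $\frac14$-net with at most $81^n$ points. Moving a unit vector $\vv$ to its nearest net point changes $\vv^H\Del\vv$ by at most $\frac12\norm{\Del}$. As $\Del$ is Hermitian, some net point therefore has $|\vv^H\Del\vv|\ge\frac12\norm{\Del}$. Apply (a), with $\delta/2$, to $X=\omega|\ip{\av}{\vv}|^2$ at each net point.
\end{proof}

\subsection{Proof of the Initialization Bound}\label{app:init}
\begin{proof}[Proof of Theorem \ref{thm:init}]
Let $W=3\log N\ge2$ and $\omega_i=\min\{y_i^2,W\}$, so that $\E\omega_i^2\le2$. With probability at least $1-Ne^{-W}=1-1/N^2$, we have $\omega_i=y_i^2$ for all $i$. In that case $\mathbf S=\E[\omega\av\av^H]+\Del$, with $\Del$ as in Lemma~\ref{lem:conc}(b).

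In an orthonormal basis starting with $\xo$, the weight $\omega$ depends only on the first coordinate of $\av$. Hence $\E[\omega\av\av^H]=\mu\I+\gamma\,\xo(\xo)^H$, where $\mu=\E\omega$ and
\[
\gamma=\int_0^\infty\min\{t,W\}\,(t-1)e^{-t}\,dt=1-(1+W)e^{-W}\ge\tfrac12 .
\]
Suppose also that $\norm{\Del}<\delta/4$. The top eigenvalue $\lambda$ of $\mathbf S$ then satisfies $\lambda\ge\ip{\xo}{\mathbf S\xo}\ge\mu+\frac14$. Let $\mathbf P$ be the projection orthogonal to $\xo$. Applying it to $\mathbf S\x^0=\lambda\x^0$ gives $(\lambda-\mu)\mathbf P\x^0=\mathbf P\Del\x^0$, and so
\[
\dist(\x^0,\xo)=\norm{\mathbf P\x^0}\le4\norm{\Del}<\delta .
\]

To bound the probability that $\norm{\Del}\ge\delta/4$, write $N=Kn\log n$, where $K\ge C_1\delta^{-4}\ge1$. From $\log N\le2\log n+\log K$ and $\log K\le4(K^{1/4}-1)$ we get
\[
(n+\log N)\log N\le(3+\log K)(2+2\log K)\,n\log n\le\frac{32N}{\sqrt K}\le\frac{32N\delta^2}{\sqrt{C_1}} .
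\]
For $C_1$ large, Lemma~\ref{lem:conc}(b) thus bounds this probability by $2\cdot81^ne^{-5(n+\log N)}\le2/N^2$.
\end{proof}

\subsection{Proof of the Envelope Bound}\label{app:key}
\begin{proof}[Proof of Lemma \ref{lem:key}]
Inequality \eqref{eq:chord} is trivial if $\re u\le0$. Otherwise $\theta=\arg u$ lies in $(-\frac\pi2,\frac\pi2)$, and \eqref{eq:chord} follows from $|e^{\mathrm i\theta}-1|\le|\theta|\le|\tan\theta|$.

(a) Let $D=|\Ph(s+\tau g)-1|\le2$. Taking $u=s+\tau g$ in \eqref{eq:chord} gives
\begin{equation}\label{eq:self}
sD\le\tau\big(|\im g|+|g|D\big).
\end{equation}
The right side is at most $3\tau_0|g|$, so $D\le3\min\{1,\tau_0|g|/s\}$. Substituting this into the right side of \eqref{eq:self} proves (a).

(b) The bound $\rho\le4|g|$ is immediate, and $\rho(s,g)\to|\im g|$ pointwise as $\tau_0\to0$. By dominated convergence, $\E\,\rho(|z|,g)^2\to\E(\im g)^2=\frac12$.
\end{proof}

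\section{Proofs for Section \ref{sec:reuse}}\label{app:reuse}
\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Use the notation of the proof of Theorem~\ref{thm:step}, with $N=m$. Changing the global phase of $\x$ changes that of $\x^+$ in the same way, so we need only consider $\x=\xo+\tau\w$. The reduction to \eqref{eq:events} was deterministic, so it suffices to establish \eqref{eq:events} for all unit $\w\perp\xo$ at once.

The function $t\mapsto t\min\{1,\tau_0t/s\}$ is $2$-Lipschitz on $[0,\infty)$, so $\rho(s,\cdot)$ is $7$-Lipschitz for every $s$. When the first bound in \eqref{eq:events} holds, it follows that
\[
|R(\w)-R(\w')|\le\frac7{\sqrt m}\norm{\A^H(\w-\w')}\le7.1\norm{\w-\w'} .
\]
Take a $\frac1{1000}$-net of the unit sphere of $(\xo)^\perp$ with at most $2001^{2n}$ points. If $R^2\le0.52$ on the net, then $R\le\sqrt{0.52}+0.0071<0.73$ on the whole sphere. By \eqref{eq:R} and a union bound, the total failure probability is at most $2\cdot81^ne^{-c_1m}+2\cdot2001^{2n}e^{-c_2m}$. For $C_4$ large and $m\ge C_4n$, this is at most $e^{-m/C_4}$.
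\end{proof}

\end{document}
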